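# Input blindness in weakly dissipative quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantum reservoirs encode each input with a unitary and then apply a fixed noise channel. We ask whether such a reservoir can keep an injective filter when the noise is weakened to lengthen its memory, and we prove that it cannot. For every unitary encoding there is a $\delta>0$ such that, whenever the noise is within $\delta$ of a unitary channel, some input history drives the reservoir exactly to a state on which all inputs act alike. Only the echo state property is assumed, and two input values suffice. For analytic encodings on convex input sets, such a state is revisited periodically and a positive fraction of the inputs is erased. For rotations of strength $g$, this happens for all noise within a constant times $g$ of the identity, and that order is optimal. We also determine the exact injectivity region of the rotated qubit with reset.

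## I. Introduction

Quantum reservoir computing (QRC) processes a time series by feeding it to a fixed open quantum system and training only a readout. In many proposals and experiments, each input selects a unitary, and a noise channel supplies the dissipation needed to forget the initial state [1, 2]. These systems are the contracted-encoding channels of Martínez-Peña and Ortega [3] with a unitary encoding. Lowering the noise is the obvious way to lengthen their memory.

Several works study when such a reservoir responds to its inputs. A contractive reservoir has a constant filter exactly when its fixed point is input independent [4]. Sufficient conditions for a nonstationary echo state property under unitary encodings appear in Ref. [5], and monitored reservoirs are classified by contractivity and unitality in Ref. [6]. Reference [3] considers the stronger requirement that the filter be injective, and relates it to state-input invertibility and to rank conditions. The obstructions found there are special coincidences, such as a common fixed point or a periodic encoding. In general, injectivity depends on the whole set of reachable states, and Ref. [3] leaves it undecided even for one rotated qubit with reset.

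An example in Ref. [3] shows that an injective reservoir need not have memory. We ask the opposite question: *can a reservoir that forgets slowly be injective?* For unitary encodings the answer is negative, however the weak noise is engineered. The reservoir can always be driven to a state that is blind to the next input.

The proof treats the inputs as pulses that decouple the reservoir from its own noise. Dynamical decoupling suppresses unknown noise to a given order or accuracy [7–10]. Here the pulses may depend on the noise, but the conclusion must be exact, and the threshold must be uniform over all noise channels, including degenerate ones. We use Sussmann's symmetrization argument from local controllability [11]. Uniformity comes from Hilbert's basis theorem, in the spirit of the bounds on bracket length for polynomial control systems [12]. Exact reachability under weak contraction is known for self-affine sets whose maps share one linear part [13, 14]. In our setting, the linear parts need not commute.

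Section II fixes the notation and defines blind states. Section III contains the results. Proposition 6 is the exact decoupling statement, Theorem 7 produces blind states, and Theorem 9 makes them recur. Propositions 11–13 treat reset-rate reservoirs and give sharp thresholds. Section IV discusses the consequences and the limits of these results.

## II. Notation, definitions, and preliminary observations

### A. Reservoirs and filters

Let $\mathcal H$ have finite dimension $d\ge2$. We write $\mathcal S(\mathcal H)$ for the density matrices and $\mathcal V$ for the real space of Hermitian operators with the Hilbert–Schmidt inner product. For linear maps on $\mathcal V$, $\|\cdot\|$ is the induced operator norm.

A *unitary encoding* assigns a unitary $\mathcal U(z)$ to each $z$ in an input set $D\subset\mathbb R^n$. Put $R_z(A)=\mathcal U(z)A\,\mathcal U(z)^\dagger$. Given a quantum channel $\mathcal E$, the reservoir is

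$$\rho_t=T_{z_t}\rho_{t-1},\qquad T_z=\mathcal E R_z. \tag{1}$$

We always assume the *echo state property* (ESP): each input $\underline z=(\dots,z_{-1},z_0)\in D^{\mathbb Z_-}$ has exactly one solution of (1) in $\mathcal S(\mathcal H)^{\mathbb Z_-}$. This holds, for instance, when $\mathcal E$ is strictly contractive in trace norm. The *filter* $U_T$ sends $\underline z$ to that solution. The states $U_T(\underline z)_0$ are called *reachable*.

We measure dissipation by

$$\Delta(\mathcal E)=\min\{\|\mathcal E-\mathcal W\|:\ \mathcal W\text{ is a unitary channel}\}.$$

A weakly dissipative $\mathcal E$ may therefore include an arbitrary fixed unitary evolution.

### B. Blind states

**Definition 1.** A state $\rho$ is *blind* if $R_z\rho$ does not depend on $z\in D$.

The following observation is Lemma 4 of Ref. [3], restricted to reachable states, together with its converse.

**Lemma 2.** *The filter is noninjective if and only if $T_z\rho=T_{z'}\rho$ for some reachable $\rho$ and some $z\ne z'$.*

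*Proof.* If two inputs differ at time $t$ and have the same output, take $\rho=\rho_{t-1}$. Conversely, append $z$ or $z'$ to a history that reaches $\rho$. ∎

A reachable blind state gives the most severe form of this failure. Appending an arbitrary input and then $j$ fixed ones produces inputs with identical state sequences whose entry $z_{-j}$ runs over all of $D$. In the worst case, no readout of the entire state history then estimates $z_{-j}$ better than a constant guess.

## III. Results

### A. Exact decoupling

In this subsection $\mathcal V$ is any finite-dimensional Euclidean space, $\mathfrak g=\operatorname{End}(\mathcal V)$, and $\Gamma$ is a compact group of orthogonal maps of $\mathcal V$. Let $\mathcal V^\Gamma$ be its space of fixed vectors, and let $\mathcal G$ be the group of invertible linear maps that preserve $\mathcal V^\Gamma$. This group contains $\Gamma$ and every invertible map that commutes with $\Gamma$.

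We treat all noise generators $X\in\mathfrak g$ at once. The polynomial maps $\mathfrak g\to\mathfrak g$ form a Lie algebra under the pointwise commutator. Define

$$x_\gamma(X)=\gamma X\gamma^{-1},\qquad \mathfrak l_1=\operatorname{span}\{x_\gamma:\gamma\in\Gamma\},\qquad \mathfrak l_{j+1}=[\mathfrak l_1,\mathfrak l_j].$$

Each $\mathfrak l_j$ is a finite-dimensional space of homogeneous maps of degree $j$, and $[\mathfrak l_i,\mathfrak l_j]\subset\mathfrak l_{i+j}$.

**Lemma 3.** *There are an integer $s$ and bilinear maps $b_X:\mathfrak n\times\mathfrak n\to\mathfrak n$ on $\mathfrak n=\mathfrak l_1\oplus\dots\oplus\mathfrak l_s$, depending polynomially on $X\in\mathfrak g$, such that*

$$b_X(u,v)(X)=[u(X),v(X)]. \tag{2}$$

*Moreover, $b_0$ is the pointwise bracket with all terms of degree greater than $s$ discarded.*

*Proof.* The polynomial maps $\mathfrak g\to\mathfrak g$ form a finitely generated module over the ring of real polynomials on $\mathfrak g$. By Hilbert's basis theorem, the submodule generated by all the $\mathfrak l_j$ is already generated by $\mathfrak n$ for some $s$.

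Choose a homogeneous basis $(u_a)$ of $\mathfrak n$ and write $[u_a,u_b]=\sum_c p_{ab}^c u_c$ with polynomial coefficients. If $\deg u_a+\deg u_b\le s$, we take the coefficients constant. Otherwise we take them homogeneous of degree $\deg u_a+\deg u_b-\deg u_c>0$, so they vanish at $0$. Set $b_X(u_a,u_b)=\sum_c p_{ab}^c(X)u_c$. ∎

The maps $b_X$ need not satisfy the Jacobi identity, but $(\mathfrak n,b_0)$ is a graded nilpotent Lie algebra generated by $\mathfrak l_1$. Let $N$ be its simply connected Lie group. Two families of automorphisms act on $\mathfrak n$ and $N$. The dilations $\Lambda_\mu$, $\mu>0$, multiply $\mathfrak l_j$ by $\mu^j$. The group $\Gamma$ acts by $(\gamma\cdot u)(X)=\gamma u(X)\gamma^{-1}$.

Give $\mathfrak n$ a $\Gamma$-invariant inner product for which the $\mathfrak l_j$ are orthogonal. Let $\mathfrak f$ be the subalgebra of $\Gamma$-fixed elements, and put $\mathfrak m=\mathfrak f^\perp$ and $F=\exp\mathfrak f$. Both $\mathfrak f$ and $\mathfrak m$ are graded. Solving the Baker–Campbell–Hausdorff (BCH) formula degree by degree shows that $(f,y)\mapsto\exp f\exp y$ is a diffeomorphism $\mathfrak f\times\mathfrak m\to N$.

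The next lemma adapts Sussmann's argument [11].

**Lemma 4.** *There are $\gamma_1,\dots,\gamma_k\in\Gamma$, an element $h_*\in F$, a ball $B=\{y\in\mathfrak m:|y|\le r\}$ with $r>0$, and continuous positive functions $t_i(y,v)$ on $B\times B$ with sum $1$, such that*

$$\exp(y)\exp(t_1x_{\gamma_1})\cdots\exp(t_kx_{\gamma_k})=h_*\exp(v). \tag{3}$$

*Proof.* Call $h\in N$ *regular* if it is the value of some map

$$(t_1,\dots,t_k)\mapsto\exp(t_1x_{\gamma_1})\cdots\exp(t_kx_{\gamma_k})$$

at a point with all $t_i>0$ where the differential is surjective.

Finitely many $x_\gamma$ generate $\mathfrak n$, so countably many such maps, with unrestricted real $t_i$, cover $N$. By Sard's theorem, one of them has surjective differential somewhere. It is polynomial in exponential coordinates, so its differential is surjective on a dense set. Hence regular elements exist. They are preserved by products, by dilations, and by $\Gamma$.

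Suppose that $h$ is regular and that the components of $\log h$ of degree less than $j$ lie in $\mathfrak f$. Let $w$ be the $\mathfrak m$-part of its component of degree $j$. The Haar average of $\gamma\cdot w$ is zero, so Carathéodory's theorem gives a finite relation $\sum_i\mu_i\,\beta_i\cdot w=0$ with $\mu_i>0$ and $\beta_i\in\Gamma$. Consider the regular element

$$h'=\prod_i\Lambda_{\mu_i^{1/j}}(\beta_i\cdot h).$$

Up to degree $j$, all brackets in its BCH expansion involve only elements of $\mathfrak f$. The $\mathfrak m$-part of $\log h'$ is therefore zero below degree $j$, and in degree $j$ it is $\sum_i\mu_i\,\beta_i\cdot w=0$. Induction gives a regular $h_*\in F$.

Define a linear form $\chi$ on $\mathfrak n$ by $u(\mathrm{id})=\chi(u)\,\mathrm{id}$. It takes the value $1$ on each $x_\gamma$ and vanishes on brackets. It is $\Gamma$-invariant, so it also vanishes on $\mathfrak m$. Thus $\chi\circ\log:N\to\mathbb R$ is a homomorphism, and after a dilation we have $\chi(\log h_*)=1$.

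Since $h_*$ is regular, the implicit function theorem solves (3) with continuous positive $t_i$ for all small $y,v$. Applying $\chi\circ\log$ to (3) gives $\sum_it_i=1$. ∎

Let $\gamma_{y,v}:[0,1]\to\Gamma$ take the values $\gamma_1,\dots,\gamma_k$ on consecutive intervals of lengths $t_i(y,v)$. For any step function $\beta:[0,1]\to\Gamma$, let $G(X,\beta)$ be the value at $t=1$ of the solution of

$$\dot G=G\,\beta(t)X\beta(t)^{-1},\qquad G(0)=\mathrm{id}.$$

We now transfer Lemma 4 from $N$ to these matrices.

**Lemma 5.** *There is $\eta\in(0,1]$ with the following property. Suppose that $y,v\in B$, $\|X\|\le\eta$, and $\int_0^1\|\beta-\gamma_{y,v}\|\,dt\le\eta$. Then*

$$e^{y(X)}G(X,\beta)=C\,e^{y_1(X)} \tag{4}$$

*for some $C\in\mathcal G$ and $y_1\in\mathfrak m$ with $|y_1-v|\le r$. The element $y_1$ can be chosen as a function of $(X,y,\beta)$ that is continuous in $\beta$ for the $L^1$ distance.*

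*Proof.* For $\xi\in\mathfrak m$, put $A=b_X(\xi,\cdot)$ and define a linear map on $\mathfrak n$ by

$$M(X,\xi)(f+w)=e^{-A}f+\int_0^1e^{-\theta A}w\,d\theta,\qquad f\in\mathfrak f,\ w\in\mathfrak m.$$

The map $M(0,\xi)-\mathrm{id}$ raises degrees, so $M(0,\xi)$ is invertible. On any fixed ball of values of $\xi$, $M(X,\xi)$ remains invertible for small $X$. Consider

$$f_t+\dot\xi_t=M(X,\xi_t)^{-1}x_{\beta(t)},\qquad \xi_0=y. \tag{5}$$

The $\mathfrak m$-component of (5) is a differential equation for $\xi_t$, and the $\mathfrak f$-component defines $f_t$.

Suppose that the solution exists on $[0,1]$. Let $\dot C_t=C_tf_t(X)$ with $C_0=\mathrm{id}$. Since $f_t(X)$ commutes with $\Gamma$, we have $C_t\in\mathcal G$. Write $Y_t=\xi_t(X)$. The formula for the derivative of the exponential, followed by (2) and (5), gives

$$(C_te^{Y_t})^{-1}\frac{d}{dt}(C_te^{Y_t})=e^{-\operatorname{ad}Y_t}f_t(X)+\int_0^1e^{-\theta\operatorname{ad}Y_t}\dot Y_t\,d\theta=x_{\beta(t)}(X).$$

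Uniqueness for linear differential equations yields (4) with $y_1=\xi_1$.

It remains to prove existence and to locate $\xi_1$. Take the curve in $N$ that starts at $\exp y$ and has left logarithmic derivative $x_{\gamma_{y,v}(t)}$. Factor it as $h_t\exp\xi^0_t$, with $h_t\in F$ and $\xi_t^0\in\mathfrak m$. The same derivative formula, now applied in $N$, shows that $\xi^0$ solves (5) for $X=0$ and $\beta=\gamma_{y,v}$. By (3), $\xi_1^0=v$.

These reference solutions stay in one bounded set as $(y,v)$ ranges over $B\times B$. On a larger ball, and for small $X$, the right side of (5) is Lipschitz in $X$, $\xi$, and the value of $\beta$. For small $\eta$, Gronwall's inequality therefore gives existence on $[0,1]$ and

$$\sup_t|\xi_t-\xi_t^0|\le\text{const}\cdot\Big(\|X\|+\int_0^1\|\beta-\gamma_{y,v}\|\,dt\Big)\le r.$$

The same inequality gives continuity in $\beta$. ∎

For $\Sigma\subset\Gamma$, let $\Sigma^\ell$ be the set of products of $\ell$ elements of $\Sigma$. A subset of $\Gamma$ is *$\kappa$-dense* if every element of $\Gamma$ is within $\kappa$ of one of its points.

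**Proposition 6.** *Given $\Gamma$ and $\alpha>0$, there are $\kappa,c>0$ and an integer $K$ with the following property. Let $\mathrm{id}\in\Sigma\subset\Gamma$, suppose that $\Sigma^\ell$ is $\kappa$-dense, and put $L=K\ell$. Let $\Psi\in\mathfrak g$ satisfy $\|\Psi-\mathrm{id}\|\le c/\ell$. Then:*

*(i) There is a sequence $Q_1,Q_2,\ldots$ in $\Sigma$ such that, for every $j\ge1$,*

$$\Psi Q_1\Psi Q_2\cdots\Psi Q_{jL}=C_je^{Y_j},\qquad C_j\in\mathcal G,\quad\|Y_j\|\le\alpha.$$

*(ii) If $\Sigma$ is path connected and all its elements are within $\kappa$ of the identity, there are $Q_1,\dots,Q_L\in\Sigma$ with $\Psi Q_1\cdots\Psi Q_L\in\mathcal G$.*

*Proof.* The elements of $\mathfrak n$ vanish at $X=0$, so we may decrease $\eta$ until $\|y(X)\|\le\alpha$ for all $y\in B$ and $\|X\|\le\eta$. Let $t_*>0$ be the minimum of the functions $t_i$. Choose

$$\kappa=\frac{\eta}{8k},\qquad K\ge\max\Big\{\frac{8k}{\eta},\frac2{t_*}\Big\},\qquad c=\frac{\eta}{2K}.$$

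Then $X=L\log\Psi$ satisfies $\|X\|\le2L\|\Psi-\mathrm{id}\|\le\eta$.

Given a word $Q_1,\dots,Q_L$, put $\beta_j=Q_1\cdots Q_j$, with $\beta_0=\mathrm{id}$, and let $\beta(t)=\beta_{\lfloor Lt\rfloor}$. Then

$$\Psi Q_1\cdots\Psi Q_L=\Big(\prod_{j=0}^{L-1}\beta_j\Psi\beta_j^{-1}\Big)\beta_L=G(X,\beta)\,\beta_L. \tag{6}$$

We construct a word for each $(y,v)\in B\times B$. Put $\gamma_0=\mathrm{id}$. For $i=1,\dots,k$, fix a block of $\ell$ letters of $\Sigma$ whose product is within $\kappa$ of $\gamma_{i-1}^{-1}\gamma_i$. Let $\tau_i=t_1+\dots+t_{i-1}$. Start block $i$ in position $\lfloor L\tau_i\rfloor+1$, and fill all other positions with the identity. Since $Lt_*\ge\ell+1$, the blocks fit without overlap, and each is followed by a free position.

On the interval $[\tau_i+(\ell+1)/L,\tau_{i+1})$, the value of $\beta$ is the product of the first $i$ blocks. Even if each block product is only within $4\kappa$ of its target, we obtain

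$$\int_0^1\|\beta-\gamma_{y,v}\|\,dt\le4k\kappa+\frac{2k(\ell+1)}L\le\eta. \tag{7}$$

(i) Suppose that the product constructed so far is $C_je^{y(X)}$ with $y\in B$. Initially $C_0=\mathrm{id}$ and $y=0$. Append the word for $(y,0)$. By Lemma 5 and (6), the new product is

$$C_jC\,e^{y_1(X)}\beta_L=(C_jC\beta_L)\,e^{(\beta_L^{-1}\cdot y_1)(X)},\qquad y_1\in B.$$

The ball $B$ is $\Gamma$-invariant, so the induction continues.

(ii) We make the word for $(0,v)$ depend continuously on $v$. For each letter $Q$ in the blocks, choose a path $\pi$ in $\Sigma$ from the identity to $Q$. The pairs $(\pi(1-\theta),\pi(\theta))$ deform $(Q,\mathrm{id})$ into $(\mathrm{id},Q)$, and their product stays within $3\kappa$ of $Q$.

Moving the letters of a block in this way, one at a time and starting with the last, shifts the block by one position. Its product changes by at most $3\kappa$ along the way. We perform this shift as $L\tau_i$ goes from one integer to the next. The resulting word is continuous in $v$, and (7) still holds.

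Lemma 5 now gives a continuous map $v\mapsto y_1(v)$ with $|y_1(v)-v|\le r$. By Brouwer's theorem, the map $v\mapsto v-y_1(v)$ has a fixed point in $B$. At that point $y_1=0$, so the product (6) equals $C\beta_L\in\mathcal G$. ∎

### B. Weakly dissipative contracted-encoding channels

We return to the reservoir (1). Fix $z_*\in D$, put $Q_z=R_{z_*}^{-1}R_z$, and let $\Gamma$ be the closed group generated by these orthogonal maps. The blind states are exactly the states in $\mathcal V^\Gamma$, and this subspace contains the identity operator $I$.

**Theorem 7.** *For every input set $D$ and every unitary encoding on $D$, there is $\delta>0$ such that each reservoir (1) with the ESP and $\Delta(\mathcal E)\le\delta$ has a reachable blind state. In particular, its filter is noninjective if $D$ has at least two points.*

*Proof.* Choose $\alpha>0$ with $(e^\alpha-1)\sqrt d<1$. Then $e^{-Y}(I)$ is positive definite whenever $\|Y\|\le\alpha$. Take $\kappa,c,K$ from Proposition 6 and let $\Sigma=\{Q_z:z\in D\}$.

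A closed subsemigroup of a compact group is a group, so the products of elements of $\Sigma$ are dense in $\Gamma$. By compactness, and because $\mathrm{id}\in\Sigma$, some $\Sigma^\ell$ is $\kappa$-dense.

Cover the orthogonal group of $\mathcal V$ by $m_0$ sets of diameter at most $c/(2\ell)$. By the pigeonhole principle, every orthogonal $W$ satisfies $\|W^m-\mathrm{id}\|\le c/(2\ell)$ for some $1\le m\le m_0$. Choose $\delta>0$ such that

$$(1+\delta)^{m_0}-1\le c/(2\ell).$$

If $\Delta(\mathcal E)\le\delta$, then $T_{z_*}$ is within $\delta$ of an orthogonal map. Hence some $\Psi=T_{z_*}^m$, with $1\le m\le m_0$, satisfies $\|\Psi-\mathrm{id}\|\le c/\ell$.

Now $\Psi Q_z=T_{z_*}^{m-1}T_z$ is the evolution under the input $z$ followed by $m-1$ copies of $z_*$. Proposition 6(i) therefore gives a single left-infinite input such that

$$T_{z_0}T_{z_{-1}}\cdots T_{z_{1-jLm}}=C_je^{Y_j}\qquad\text{for all }j\ge1.$$

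Start the reservoir at time $-jLm$ in the state $e^{-Y_j}(I)/\operatorname{tr}[e^{-Y_j}(I)]$. Its state at time $0$ is proportional to $C_j(I)$, so it lies in $\mathcal V^\Gamma$.

By compactness of $\mathcal S(\mathcal H)$, a diagonal subsequence of these trajectories converges to a solution of (1) on $\mathbb Z_-$ with $\rho_0\in\mathcal V^\Gamma$. By the ESP, this solution is the output of the filter. Lemma 2 gives the last claim. ∎

**Corollary 8.** *For every unitary encoding with at least two input values, there is $\mu<1$ such that, whenever the filter is injective, every $T_z$ has an eigenvalue of modulus at most $\mu$.*

*Proof.* A quantum channel satisfies $|\det\mathcal E|\le1$, with equality only if it is unitary [15]. The channels with $\Delta(\mathcal E)\ge\delta$ form a compact set, so on this set $|\det\mathcal E|\le\mu^{d^2}$ for some $\mu<1$. The claim follows from Theorem 7 and $|\det T_z|=|\det\mathcal E|$. ∎

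Injectivity thus forces some mode to decay within a time that depends only on the encoding. With a continuum of inputs, the loss of information can also be made to recur.

**Theorem 9.** *Let $D$ be convex and let $\mathcal U$ be real analytic on a neighborhood of $D$.*

*(i) There are $\delta>0$ and $p_0\in\mathbb N$ such that every reservoir (1) with the ESP and $\Delta(\mathcal E)\le\delta$ has an input of period $p\le p_0$ with the following property. All entries in one residue class of times modulo $p$ can be replaced by arbitrary elements of $D$, independently of each other, without changing any state of the reservoir.*

*(ii) Suppose that $0\in D$ and $\mathcal U(z)=\exp(-ig\sum_a z_aH_a)$, with Hermitian $H_a$ and $0<g\le1$. There are $c_1,c_2>0$, independent of $g$ and $\mathcal E$, such that the same conclusion holds with $p\le c_2/g$ whenever $\|\mathcal E-\mathrm{id}\|\le c_1g$.*

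*Proof.* (i) Take $\kappa,c,K$ as before. Let $Z$ be the intersection of $D$ with a ball around $z_*$, small enough that $\|Q_z-\mathrm{id}\|\le\kappa$ on $Z$. The set $\Sigma=\{Q_z:z\in Z\}$ is path connected.

We claim that the closed group $\Gamma_Z$ generated by $\Sigma$ equals $\Gamma$. For $z\in D$, put $Q(\theta)=Q_{z_*+\theta(z-z_*)}$. The analytic function $Q(\theta)^{-1}Q'(\theta)$ lies in the Lie algebra of $\Gamma_Z$ for small $\theta\ge0$, and hence for all $\theta\in[0,1]$. Since $Q(0)=\mathrm{id}$, we get $Q_z\in\Gamma_Z$, which proves the claim.

Choose $\ell,m_0,\delta$, and $\Psi$ for this $\Sigma$ as in the proof of Theorem 7. Proposition 6(ii) gives an input word of length $p=K\ell m\le K\ell m_0$ whose channel preserves $\mathcal V^\Gamma$. This channel maps the nonempty compact convex set of blind states into itself, so it fixes a blind state.

Repeating the word gives a periodic solution that is blind at the start of each period. It remains a solution when the first input of each period is changed arbitrarily. The ESP identifies it with the output for all these inputs.

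(ii) Take $z_*=0$, and let $Q_z,\Gamma,Z,\ell$ be the objects just constructed for $g=1$. At strength $g$, the available letters include the path connected set $\Sigma_g=\{Q_{gz}:z\in Z\}\subset\Sigma$, and the states in $\mathcal V^\Gamma$ are still blind.

Let $q=\lceil1/g\rceil\le2/g$. For $z\in Z$ we have $Q_z=(Q_{z/q})^q$ and $Q_{z/q}\in\Sigma_g$, so $\Sigma_g^{q\ell}$ is $\kappa$-dense. Apply Proposition 6(ii) to $\Sigma_g$ and $\Psi=\mathcal E$, and conclude as in (i). This gives $c_1=c/(2\ell)$ and $c_2=2K\ell$. ∎

**Remark 10.** The derivative with respect to the input vanishes at a blind state, so the global rank condition of Ref. [3] fails under weak dissipation. The local injectivity results of that paper concern a fixed $\mathcal E$. Applying Theorem 7 to subsets of $D$ shows that their input neighborhoods must shrink as the dissipation vanishes. Unitarity of the encoding cannot be weakened to unitality: the depolarizing encoding in Sec. III B of Ref. [3] is injective at every reset rate in $(0,1)$.

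### C. Reset-rate channels

We now compute thresholds for

$$\mathcal E(A)=\lambda A+\epsilon\operatorname{tr}(A)\sigma,\qquad\mathcal U(z)=e^{-igzH},\qquad D=[0,1],$$

where $\sigma$ is a state, $g>0$, $0<\epsilon<1$, and $\lambda=1-\epsilon$. Work in an eigenbasis of $H$, with eigenvalues $E_a$. Iterating (1) shows that the reachable states have entries

$$\rho_{ab}=\sigma_{ab}\,\epsilon\sum_{j\ge0}\lambda^je^{-i(E_a-E_b)\theta_j},\qquad\theta_0=0,\quad\theta_{j+1}-\theta_j\in[0,g]. \tag{8}$$

We call such sequences $(\theta_j)$ *admissible*. Since $\mathcal E$ is invertible, the condition in Lemma 2 is $R_z\rho=R_{z'}\rho$.

**Proposition 11.** *Suppose that $\sigma_{ab}\ne0$ and $\omega=|E_a-E_b|>0$. If $\epsilon\ge\omega g$, the filter is injective.*

*Proof.* By (8), every reachable state satisfies

$$|\rho_{ab}/\sigma_{ab}-1|\le\epsilon\sum_j\lambda^jj\omega g=\lambda\omega g/\epsilon<1.$$

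Thus $\rho_{ab}\neq0$. Since $\omega g<2\pi$, the phase of $(R_z\rho)_{ab}$ determines $z$. ∎

Here $\|\mathcal E-\mathrm{id}\|\le(1+\sqrt d)\epsilon$, so the order $g$ of the noise threshold in Theorem 9(ii) is optimal. The next result shows that the threshold for blindness can tend to zero as the dimension grows.

**Proposition 12.** *Let $H=\operatorname{diag}(0,1,\dots,d-1)$ and $g=2\pi$, and suppose that all entries of $\sigma$ are nonzero. A blind state is reachable if and only if $\epsilon\le1/d$.*

*Proof.* Let $\mathsf m$ be the probability measure on the circle that puts mass $\epsilon\lambda^j$ at $\theta_j$. By (8), the state is blind exactly when the Fourier coefficients of $\mathsf m$ of orders $1,\dots,d-1$ vanish. In that case

$$d=\int\Big|\sum_{a=0}^{d-1}e^{ia\theta}\Big|^2d\mathsf m(\theta)\ge\epsilon d^2.$$

Conversely, let $\epsilon\le1/d$. Treat the $d$th roots of unity as bins of capacity $1/d$, and place the masses in order, starting at angle $0$. Before step $j$ the total free capacity is $\lambda^j$, so some bin has room for $\epsilon\lambda^j$. In the limit all bins are full. The resulting measure has the required vanishing coefficients. ∎

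Finally, we settle the last example of Ref. [3], where $H=\sigma_y/2$ and $\sigma=|0\rangle\langle0|$. Its filter is noninjective for $g\ge2\pi$ by periodicity.

**Proposition 13.** *For this qubit reservoir:*

*(i) If $\pi\le g<2\pi$, the filter is injective if and only if $\epsilon>1/2$.*

*(ii) If $0<g<\pi$, put $\zeta=\lambda e^{ig}$. Let $\nu$ be the least $j\ge1$ for which the triangle $(1,\zeta^j,\zeta^{j+1})$ does not have positive signed area. The filter is injective if and only if*

$$\epsilon\,|1-\zeta^\nu|>\lambda^\nu|1-\zeta|. \tag{9}$$

*(iii) As $g\to0$ along the set where the two sides of (9) are equal, $\epsilon/g$ tends to the unique solution $a\approx0.2744$ of $a=e^{-3\pi a/2}$.*

*Proof.* For $g<2\pi$, Lemma 2 and (8) show that the filter is noninjective exactly when $\sum_j\lambda^je^{i\theta_j}=0$ for an admissible sequence.

(i) This follows from the proof of Proposition 12 with $d=2$, whose construction needs only the increments $0$ and $\pi$.

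(ii) The points $\zeta^j$, $j\ge1$, lie in the half-plane $\operatorname{Re}w<1$. Seen from $1$, their directions increase strictly up to index $\nu$. All triangles $(1,\zeta^i,\zeta^j)$ with $0<i<j\le\nu$ are therefore positively oriented. Multiplying by powers of $\zeta$ gives the same conclusion for every increasing triple of indices in $\{0,\dots,\nu\}$.

It follows that the partial sums $P_j=(1-\zeta^j)/(1-\zeta)$, for $0\le j\le\nu$, are the consecutive vertices of a convex polygon. The exterior angles at $P_1,\dots,P_{\nu-1}$ equal $g$. Since exterior angles sum to $2\pi$, this argument applied to initial segments also shows that $\nu$ is finite. Let $\varphi$ be the exterior angle at $P_\nu$. The definition of $\nu$ gives $\varphi\le g$, and the exterior angle at $P_0$ is less than $\pi$. Hence

$$\pi<\nu g<2\pi+g. \tag{10}$$

For fixed $\epsilon$, put $\psi(g)=|P_\nu|-\lambda^\nu/\epsilon$. Then (9) says that $\psi(g)>0$.

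Cauchy's arm lemma [16] states that decreasing the turning angles of a convex polygonal arc, while keeping them nonnegative and keeping the edge lengths fixed, cannot bring its endpoints closer. Every admissible sequence thus satisfies $|\sum_{j<\nu}\lambda^je^{i\theta_j}|\ge|P_\nu|$. The remaining terms have total modulus $\lambda^\nu/\epsilon$. So $\psi(g)>0$ implies injectivity.

If $\psi(g)=0$, use $\nu-1$ increments equal to $g$, then one equal to $\varphi$, and then zeros. The tail of the series runs straight from $P_\nu$ to the origin:

$$P_\nu+\frac{\lambda^\nu}{\epsilon}e^{i((\nu-1)g+\varphi)}=0. \tag{11}$$

To treat $\psi(g)<0$, we check that $\psi$ is continuous. The index $\nu$ is locally constant where $\varphi<g$. Where $\varphi=g$, the point $P_{\nu+1}$ lies on the open segment from $P_\nu$ to $P_0$, because $|\zeta^{\nu+1}|<1$. The next triangle then has negative signed area, so nearby parameters have index $\nu$ or $\nu+1$. The two formulas for $\psi$ agree at this parameter, since $|P_{\nu+1}|=|P_\nu|-\lambda^\nu$.

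By (10), $\psi(g')\to1/\epsilon$ as $g'\to0$. If $\psi(g)<0$, then $\psi(g')=0$ for some $g'<g$, and the sequence constructed for $g'$ is admissible for $g$.

(iii) On the equality set, Proposition 11 gives $\epsilon<g$. By (10), any sequence in this set with $g\to0$ has a subsequence along which $\epsilon/g\to a\in[0,1]$ and $\nu g\to\theta\in[\pi,2\pi]$. Put $w=e^{(i-a)\theta}$. Multiplying (11) by $\epsilon$ and passing to the limit gives

$$\frac{a(1-w)}{a-i}+w=0,$$

that is, $w=-ia$. Hence $\theta=3\pi/2$ and $a=e^{-3\pi a/2}$. ∎

**Remark 14.** Theorem 9 does not extend to finite input sets. For the same qubit, take $D=\{0,1\}$, $g=\pi$, and a transcendental $\lambda>1/2$. A blind state is reachable. However, no trajectory is blind twice, since a nonempty finite sum $\sum_j\pm\lambda^j$ would then vanish.

## IV. Discussion

Unitary encodings impose a tradeoff between slow forgetting and injectivity. Once the encoding is fixed, an injective filter requires a definite amount of dissipation per step. Below that amount, no choice of fixed unitary evolution, dissipation mechanism, or readout restores injectivity. For rotation encodings and noise near the identity, the noise must be at least a fixed multiple of the input strength. Proposition 13 shows that the effect occurs at ordinary parameter values: for $\epsilon\le1/2$, the qubit reservoir studied numerically in Ref. [3] is already noninjective at $g=\pi$, well before its encoding becomes periodic.

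These are worst-case results, and we do not claim that random inputs reach a blind state exactly. Approximate blindness does occur almost surely if $\mathcal E$ is strictly contractive, $\mathcal U$ is continuous, and the inputs are independent and identically distributed with support $D$. In that case every finite part of the history in Theorem 7 is approximated infinitely often.

The general constants are not explicit, because Lemma 3 gives no bound on $s$. The theorems also require all modes to be slow and the noise to be independent of the input. Reservoirs that combine fast and slow modes, or that encode the input dissipatively, remain possible ways to obtain both long memory and an injective filter.

## References

[1] J. Chen, H. I. Nurdin, and N. Yamamoto, Temporal information processing on noisy quantum computers, Phys. Rev. Applied **14**, 024065 (2020).

[2] Y. Suzuki, Q. Gao, K. C. Pradel, K. Yasuoka, and N. Yamamoto, Natural quantum reservoir computing for temporal information processing, Sci. Rep. **12**, 1353 (2022).

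[3] R. Martínez-Peña and J.-P. Ortega, Input-dependence in quantum reservoir computing, arXiv:2412.08322.

[4] R. Martínez-Peña and J.-P. Ortega, Quantum reservoir computing in finite dimensions, Phys. Rev. E **107**, 035306 (2023).

[5] S. Kobayashi, Q. H. Tran, and K. Nakajima, Coherence influx is indispensable for quantum reservoir computing, arXiv:2409.12693.

[6] O. Morguí-Sancho, G. Manzano, G. L. Giorgi, and R. Zambrini, General theory of monitored quantum reservoir computing, arXiv:2607.14311.

[7] L. Viola, E. Knill, and S. Lloyd, Dynamical decoupling of open quantum systems, Phys. Rev. Lett. **82**, 2417 (1999).

[8] K. Khodjasteh and D. A. Lidar, Fault-tolerant quantum dynamical decoupling, Phys. Rev. Lett. **95**, 180501 (2005).

[9] I. S. B. Sardharwalla, T. S. Cubitt, A. W. Harrow, and N. Linden, Universal refocusing of systematic quantum noise, arXiv:1602.07963.

[10] L. Kim and M. Marvian, High-order dynamical decoupling in the weak-coupling regime, arXiv:2602.05343.

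[11] H. J. Sussmann, A general theorem on local controllability, SIAM J. Control Optim. **25**, 158 (1987).

[12] A. Gabrielov, Multiplicities of zeroes of polynomials on trajectories of polynomial vector fields and bounds on degree of nonholonomy, Math. Res. Lett. **2**, 437 (1995).

[13] K. Dajani, K. Jiang, and T. Kempton, Self-affine sets with positive Lebesgue measure, Indag. Math. **25**, 774 (2014).

[14] K. G. Hare and N. Sidorov, Multidimensional self-affine sets: non-empty interior and the set of uniqueness, arXiv:1506.08714.

[15] M. M. Wolf and J. I. Cirac, Dividing quantum channels, Commun. Math. Phys. **279**, 147 (2008).

[16] I. J. Schoenberg and S. K. Zaremba, On Cauchy's lemma concerning convex polygons, Canad. J. Math. **19**, 1062 (1967).
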